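\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[onehalfspacing]{setspace}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Rev}{\text{\normalfont\scshape Rev}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{The Cost of Extending Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incentive-compatible mechanism for one agent can be extended from any
domain of valuations to the entire space. We determine how much of this
survives, in terms of revenue, for $n$ agents with independent nonnegative
valuations of public alternatives. Keeping the menu of one agent and
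ignoring the others retains a fraction $1/n$ of the revenue. This cannot be
improved: for every $n\ge2$ and $\varepsilon>0$, with sufficiently many
alternatives, there is a dominant-strategy mechanism on a finite domain such
that every dominant-strategy mechanism on the convex hull of that domain,
lotteries allowed, gets at most a fraction $1/n+\varepsilon$ of its revenue.
\end{abstract}

\section{Introduction}

A seller has designed a mechanism that is incentive compatible for the
valuations that she expects to meet. How much revenue must she give up to
make it incentive compatible for all valuations?

With one agent she gives up nothing, since she can let every new valuation
choose from the old menu. Hart and Nisan (2026) call this the
``keep-the-menu'' extension, and they characterize all the other extensions
as well. They also note that the argument does not carry over to several
agents.

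Here is a small example of what goes wrong. There are two agents and two
public alternatives, $A$ and $B$, of which at most one can be chosen. A
valuation lists the value of $A$ and then that of $B$. In the mechanism of
Figure~\ref{fig:small}, an agent who is the only one to want something gets
it and pays her full value. If both want the same alternative they get it
for free, and if they disagree nothing is chosen. On these nine profiles,
truth-telling is a dominant strategy.

\begin{figure}[htbp]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
 & $x_2=(0,0)$ & $x_2=(10,0)$ & $x_2=(0,1)$\\ \hline\hline
$x_1=(0,0)$  & nothing; $0,0$ & $A$; $0,10$ & $B$; $0,1$\\ \hline
$x_1=(1,0)$  & $A$; $1,0$ & $A$; $0,0$ & nothing; $0,0$\\ \hline
$x_1=(0,10)$ & $B$; $10,0$ & nothing; $0,0$ & $B$; $0,0$\\ \hline
\end{tabular}
\caption{A mechanism with no extension (outcome; payments of agents 1, 2).}
\label{fig:small}
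\end{figure}

Now add the valuations $x_1=(4,10)$ and $x_2=(10,4)$. Suppose that $x_1$,
facing $(0,0)$, gets the lottery $g=(g_A,g_B)$ at price $p$. Then
$p\ge10g_B$, or else $(0,10)$ would imitate her. Also $4g_A+10g_B-p\ge3$,
since she can buy $A$ for $1$. Hence $g_A\ge3/4$, and $g$ is worth at least
$7.5$ to $x_2$. By the incentive constraints between $x_2$ and $(0,0)$, the
outcome at $(x_1,x_2)$ is then also worth at least $7.5$ to $x_2$.
Symmetrically, it is worth at least $7.5$ to $x_1$. But no outcome is worth
more than $14$ to the two together.

So the seller must change the mechanism. When the valuations are
independent and nonnegative there is a crude way to do so: keep the
(expected) menu of the agent who pays the most, and ignore everyone else.
With $n$ agents this retains a fraction $1/n$ of the revenue. Our result is
that \emph{in the worst case nothing does better}. For every $n$, with
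sufficiently many alternatives, we construct a deterministic mechanism on a
finite domain that extracts almost the entire surplus, while every mechanism
on the convex hull of that domain gets at most about $1/n$ of it. The new
mechanism may use lotteries and subsidies, and need not agree with the old
one anywhere. Thus the single-agent extension already gives the best revenue
guarantee that exists for $n$ agents. It follows that in this setting the
worst-case ratio of Bayesian to dominant-strategy revenue is also exactly
$n$.

The closest earlier work is Lundy and Fu (2020). Extensions to the convex
hull exist when types are one-dimensional (Dobzinski, Fu, and Kleinberg
2015), and Lundy and Fu show that they exist when the feasible set is
downward closed. They then give a two-agent mechanism, with
seven-dimensional types, that has no extension even with lotteries. That
result rules out an exact extension and does not say how much must be lost.
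They also exhibit feasible sets with an unbounded revenue gap, which comes
from imposing individual rationality on the added types. This cause is
absent here: our domains contain the zero valuation, and the whole loss is
due to incentive compatibility (see Remark~(a)).

The difficulty lies in the lotteries. A deterministic mechanism on an
unrestricted domain that uses at least three outcomes maximizes a weighted
sum of the values minus a price (Roberts 1979), and one price list cannot
suit agents whose desired price lists are far from proportional. Roberts's
theorem does not cover lotteries (see Dobzinski 2011). We replace it with a
weaker structural result, Proposition~\ref{p:ridge}, which does cover them,
and which holds in the limit when each alternative has many copies.

\section{Setup}

There are $n$ risk-neutral agents with quasi-linear preferences, and $k$
public alternatives. The seller chooses one alternative or none, and may
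randomize, so the set of allocations is
$\Gamma=\{g\in\R^k_+:\sum_ag_a\le1\}$. For a set $S$ of alternatives we
write $g_S:=\sum_{a\in S}g_a$, and $I_S$ for the indicator vector of $S$.
Agent $i$ has a valuation $x_i\in\R^k_+$. A \emph{domain} is a product
$D=D_1\times\dots\times D_n$ with $0\in D_i\subseteq\R^k_+$ for every $i$.

A \emph{mechanism} $\mu=(q,s)$ on $D$ consists of an allocation function
$q:D\to\Gamma$ and payment functions $s_i:D\to\R$. The payoff of agent $i$
is $b_i(x):=q(x)\cdot x_i-s_i(x)$. Unless stated otherwise, we require
dominant-strategy incentive compatibility (IC) and individual rationality
(IR):
\[
b_i(x)\ge q(x_i',x_{-i})\cdot x_i-s_i(x_i',x_{-i})
\quad\text{and}\quad b_i(x)\ge0
\]
for all $i$, $x\in D$, and $x'_i\in D_i$. IC says that $q(x)$ is a
subgradient of $b_i(\cdot,x_{-i})$ at $x_i$ (Rochet 1985). Consequently
$b_i(\cdot,x_{-i})$ is nondecreasing, nonexpansive in the maximum norm, and
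convex when $D_i$ is convex. Moreover, $q_S$ does not decrease when a
positive multiple of $I_S$ is added to $x_i$.

A \emph{random valuation} $X=(X_1,\dots,X_n)$ will always have
\emph{independent} components $X_i$, each with a finite support in $\R^k_+$
that contains $0$. Its support is thus a domain, denoted $D_0$. For a
mechanism $\mu$ on $D\supseteq D_0$ let $R(\mu;X):=\E[\sum_is_i(X)]$, and
let $\Rev_D(X)$ be the supremum of $R(\mu;X)$ over all mechanisms on $D$.

\section{Main Result}

\begin{theorem}\label{th:main}
Let $n\ge2$.
\begin{description}
\item[(i)] For every $k$, every random valuation $X$ with support $D_0$, and
every domain $D\supseteq D_0$,
\[
\Rev_D(X)\ge\frac1n\,\Rev_{D_0}(X).
\]
\item[(ii)] For every $\varepsilon>0$ there are a number of alternatives
$k$, a random valuation $X$ with support $D_0$, and a deterministic
mechanism $\mu_0$ on $D_0$ with nonnegative payments, such that
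\[
R(\mu_0;X)\ge(1-\varepsilon)\,\E\Big[\max_a\sum_iX_{ia}\Big]>0,
\]
whereas for every domain $D\supseteq\conv D_0$,
\[
\Rev_D(X)\le\Big(\frac1n+\varepsilon\Big)R(\mu_0;X).
\]
\end{description}
\end{theorem}

Part (i) is immediate from the keep-the-menu extension, and the work is in
part (ii). In particular, for two agents the worst-case cost of extending is
exactly one half of the revenue.

The theorem also settles a comparison in which the domain stays fixed. Let
$\Rev^{B}(X)$ be the optimal revenue on $D_0$ when IC and IR are required
only in expectation over the valuations of the other agents.\footnote{For
independent one-dimensional linear types, Bayesian and dominant-strategy
implementation are equivalent (Gershkov et al.\ 2013). Whitmeyer (2026)
characterizes the finite utility domains on which the equivalence holds
universally; his Lemma 5.4 adds rare types much as we do below. Yao (2017)
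and Yin (2026) give revenue gaps in additive auctions.}

\begin{corollary}
For every $n\ge2$, the supremum of $\Rev^{B}(X)/\Rev_{D_0}(X)$, over all $k$
and all random valuations $X$ that are not identically zero, equals $n$.
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{th:main}~(i) uses the constraints of the given
mechanism only in expectation, and so the ratio is at most $n$.

Conversely, take $X$ and $\mu_0$ from (ii). Put $R_0:=R(\mu_0;X)$, and let
$L$ bound all the values in $D_0$. By Remark~(a) below we may restrict
payments to $[0,L]$. For a finite domain $D'$ between $D_0$ and $\conv D_0$,
consider the functions $\conv D_0\to\Gamma\times[0,L]^n$ that satisfy IC and
IR on $D'$ and have revenue at least $(1/n+2\varepsilon)R_0$. They form a
compact set in the product topology. These sets shrink as $D'$ grows, and by
(ii) their intersection is empty. So one of them is empty, and
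$\Rev_{D'}(X)\le(1/n+2\varepsilon)R_0$ for some finite $D'$.

Let $X'_i$ equal $X_i$ with probability $1-\zeta$, and be uniform on $D'_i$
otherwise, independently over $i$. Then $X'$ has support $D'$, and
$\Rev_{D'}(X')\le\Rev_{D'}(X)+n^2L\zeta$. Now run $\mu_0$ under $X'$. Let
the old types report truthfully, which is dominant for them, and let the new
types play a mixed equilibrium of the remaining finite game. Reporting $0$
is free, so every type has a nonnegative expected payoff. The revelation
principle gives $\Rev^B(X')\ge(1-\zeta)^nR_0$. Let $\zeta$, and then
$\varepsilon$, tend to $0$.
\end{proof}

\section{The Example}\label{s:example}

The example enlarges Figure~\ref{fig:small}. Each agent is, on rare
occasions, willing to pay a high price for certain alternatives, and the
prices of different agents are unrelated.\footnote{Rare types at widely
separated scales are a standard device; see Briest et al.\ (2015) and Hart
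and Nisan (2019).} There are two new features: every alternative has many
copies, and an agent who is not willing to pay much still has slight, random
preferences.

\medskip\noindent\textbf{Prices.} Fix $0<\delta<1/(2n)$. For
$i=1,\dots,n$ define, in turn (with $\max\emptyset=0$),
\begin{gather*}
Y_i:=n+\frac2\delta\max(P_1\cup\dots\cup P_{i-1}),\qquad
Z_i:=\frac{3Y_i}{\delta^2},\\
P_i:=\Big\{\delta^{-2}\big(Y_i/\delta^3\big)^m:\
m=0,1,\dots,\big\lceil Z_i^{3/2}/\delta\big\rceil\Big\}.
\end{gather*}
Let $J:=P_1\times\dots\times P_n$. An element $j=(\pi_{1j},\dots,\pi_{nj})$
of $J$ is a \emph{class}, and $\pi_{ij}\ge\delta^{-2}$ is its \emph{price}
for agent $i$.

\medskip\noindent\textbf{Alternatives.} Let $M\ge2+\max_{i,j}\pi_{ij}/\delta$
be a large integer. It will tend to infinity while $\delta$ and $J$ stay
fixed. Each class has $M+M^{2n+2}$ alternatives, and so
$k=|J|(M+M^{2n+2})$. Put $L:=kM$ and $H:=\sum_{N=1}^M1/N$. The
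\emph{harmonic distribution} gives probability $1/(NH)$ to each
$N\in\{1,\dots,M\}$.

\medskip\noindent\textbf{Valuations.} The valuation $X_i$ is of one of three
kinds.
\begin{itemize}
\item For each class $j$, with probability $1/(\delta|J|\pi_{ij})$ it is
\emph{keen} on $j$. Then $X_i=\pi_{ij}I_S$, where $S$ is a uniformly random
subset of class $j$ whose size is drawn from the harmonic distribution.
\item With probability $\delta/L$ it is a \emph{corner}, drawn uniformly
from $0$ and the $k$ vectors $L\,I_{\{a\}}$.
\item Otherwise it is \emph{mild}. Its $k$ values are then independent, each
equal to $2$ with probability $M^{-2}$ and to $1$ otherwise.
\end{itemize}
An agent is mild with probability at least $1-2\delta$. The corners serve
only to make the convex hull of her support equal to the simplex
$\{x_i\ge0:\sum_ax_{ia}\le L\}$, which contains $[0,M]^k$.

\medskip\noindent\textbf{The mechanism.} Call a valuation \emph{active} if
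it is keen or a nonzero corner, and \emph{passive} otherwise. An active
valuation of $i$ is $c\,I_S$, with $S$ inside one class $j$ and
$c\ge\pi_{ij}$. A passive valuation has all its values in $[0,2]$. Fix an
order on the alternatives.

If no agent is active, or if the sets $S$ of the active agents have an empty
intersection, then $\mu_0$ chooses nothing and charges nothing. Otherwise it
chooses the first alternative in the intersection. Passive agents never pay.
A lone active agent pays her price for the class of the chosen alternative.
If several agents are active, each of them pays $2$ if the chosen
alternative would change were she passive, and $0$ if not.

To verify IC and IR, fix the reports of the agents other than $i$.
\begin{itemize}
\item If they are all passive, $i$ can get nothing for free or any
alternative at her price, and the truth yields a best option.
\item If the active ones among them have no common alternative, $i$ has no
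influence and does not pay.
\item Otherwise their sets have a nonempty intersection $S^*$, with first
element $a^*$. Agent $i$ can get $a^*$ or nothing for free, or another
element of $S^*$ for $2$. A passive agent gets $a^*$, which is optimal for
her. An active agent $c\,I_S$ gets $a^*$ if $a^*\in S$; failing that, she
gets an element of $S\cap S^*$ for $2\le c$ if there is one, and nothing if
there is none. This too is optimal.
\end{itemize}

Counting only the payments of lone keen agents, and bounding the surplus by
the sum of the agents' highest values, we get
\begin{equation}\label{eq:R0}
R(\mu_0;X)\ge\frac n\delta-2n^2,\qquad
\E\Big[\max_a\sum_iX_{ia}\Big]\le\frac n\delta+3n.
\end{equation}
We will show that, for a suitable $M$, the revenue on $\conv D_0$ is at most
$1/\delta+O(n^2)$.

\section{Proof}

The plan is as follows. Let each agent $i$ raise her values on a set of
alternatives of class $j$ by $v_i$, and view the probability of this set as
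a function of $v\in\R^n$. To collect money from agent $i$, the function must
rise along the $i$th axis near $\pi_{ij}$. Proposition~\ref{p:ridge} shows
that, after averaging, it is a nonnegative mixture of functions of weighted
sums $t\cdot v$, and that a single finite measure on the weights $t$
controls all the classes. Proposition~\ref{p:sum} deduces that for most
classes the $n$ rises add up along an increasing path. Since probabilities
do not exceed $1$, their sum is then at most about $1$.

Let $F$ consist of the first $M$ alternatives of every class. We consider
matrices $y=(y_{ia})$ with a row $y_i$ for each agent, a column
$y_a\in\R^n$ for each $a\in F$, and entries in $[-1,M-1]$. The entry
$y_{ia}$ will stand for the value $1+y_{ia}$. Write $\one$ for
$(1,\dots,1)\in\R^n$ and $e_i$ for the $i$th unit vector. A \emph{rule} is a
function $Q$ from these matrices to $\{g\in\R^F_+:\sum_ag_a\le1\}$ with
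three properties:
\begin{description}
\item[(R1)] For every $i$ and $y_{-i}$ there is a convex function of $y_i$
that has subgradient $Q(y)$ at each $y_i$.
\item[(R2)] $Q$ commutes with permutations of the alternatives within a
class.
\item[(R3)] $Q_a(y)\le M^{-2}$ whenever $y_a\le\one$.
\end{description}

Let $N_j$, for $j\in J$, be independent harmonic random variables, and let
$S_j$ consist of the first $N_j$ alternatives of class $j$. For $v\in\R^n$
let $v^S$ be the matrix whose columns are $v$ on $S$ and $0$ elsewhere.
Put\footnote{We do not assume that mechanisms are measurable; the Appendix
shows that the integrals we use exist. For $v$ in a compact subset of
$(-1/2,\infty)^n$, all the matrices below lie in the domain of $Q$ once $M$
is large.}
\[
B_j(v):=\E\int_0^1Q_{S_j}\big(r\,v^{S_j}\big)\,dr .
\]
By (R1), $B_j$ is nondecreasing. Fix a smooth probability density $\eta$
supported in $[-1/8,1/8]^n$, and let
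\[
U:=(-\tfrac12,\infty)^n,\qquad V:=(-\tfrac38,\infty)^n,\qquad
\Delta:=\Big\{t\in\R^n_+:\sum_it_i=1\Big\}.
\]

\begin{proposition}\label{p:ridge}
Let a rule be given for every large $M$. Along a subsequence $M\to\infty$,
the limits
\[
A_j(v):=\lim\int\eta(\xi)B_j(v+\xi)\,d\xi
\]
exist for all $j\in J$ and $v\in V$. Moreover, there are finite measures
$\tau$ and $\sigma$ on $\Delta$, with $\sigma(\Delta)\le3$, and measurable
functions $f_j:\Delta\times(-3/8,\infty)\to\R_+$, continuous in the second
variable, such that for every $j$:
\begin{description}
\item[(i)] $A_j$ is nondecreasing, $0\le A_j\le1$, and $A_j(v)=0$ when
$v\le\frac12\one$.
\item[(ii)] $A_j(v)=\int_\Delta f_j(t,t\cdot v)\,d\tau(t)$ for every
$v\in V$.
\item[(iii)] $\int_C\int_0^\infty f_j(t,z)z^{-3/2}\,dz\,d\tau(t)\le\sigma(C)$
for every Borel set $C\subseteq\Delta$.
\end{description}
\end{proposition}

\begin{proof}
We perturb the values of the copies inside a small ball and record which
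perturbation is chosen. In the limit it lies on the boundary of the ball,
and its direction is the weight vector $t$.

\emph{Step 1: Smoothing.} Put $h:=H^{-1/2}$, and take $M$ so large that
$h\le1/16$. Let $\tilde Q$ be the convolution of $Q$ with a product of
identical smooth densities supported in $[-h,h]$, one for each entry. Then
$\tilde Q$ is smooth and satisfies (R2). As a function of any one row it is
an average of gradients of smooth convex functions. Writing
$\partial_{ia}:=\partial/\partial y_{ia}$, we thus have
\begin{equation}\label{eq:sym}
\partial_{ib}\tilde Q_a=\partial_{ia}\tilde Q_b
\quad\text{and}\quad\partial_{ia}\tilde Q_a\ge0 .
\end{equation}
This has two consequences. First, for all agents $i,l$ and alternatives
$a,b$,
\begin{equation}\label{eq:john}
\partial_{ib}\partial_{la}\tilde Q_a=\partial_{lb}\partial_{ia}\tilde Q_a,
\end{equation}
since both sides equal
$\partial_{ia}\partial_{la}\tilde Q_b$.\footnote{The symmetry in
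(\ref{eq:sym}) is the usual integrability condition; see Jehiel, Moldovanu,
and Stacchetti (1999). Barber\`a, Bogomolnaia, and van der Stel (1998)
combine the differential conditions of different agents in their study of
smooth voting rules. Equation (\ref{eq:john}) is the ultrahyperbolic
equation of John (1938).} Second, suppose that all the columns move in one
direction $z\in\R^n$, say $y_a=y_a^0+u_az$ with $u\in[0,1]^F$. Then
$\partial\tilde Q_a/\partial u_b=\sum_iz_i\,\partial_{ib}\tilde Q_a$ is
symmetric in $a$ and $b$. Therefore
\begin{equation}\label{eq:path}
\int\tilde Q\cdot du\ \text{ depends only on the endpoints of the path, and
is at most }1
\end{equation}
(for the bound, use the straight path).

\emph{Step 2: The chosen perturbation.} Let $\theta_a$, for $a\in F$, be
uniform in the closed Euclidean unit ball $\Theta\subset\R^n$, independent
of one another and of the $N_j$. Given $v\in U$ and $r\in[0,1]^J$, form the
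random matrix
\[
y_a:=r_jv+h\theta_a\ \text{ if }a\in S_j,\qquad
y_a:=h\theta_a\ \text{ if }a\notin\bigcup\nolimits_jS_j .
\]
Define a measure $\nu_v=\nu_v^{j,r}$ on $\Theta$, of mass at most $1$, by
\[
\nu_v(\psi):=\E\sum_{a\in S_j}\psi(\theta_a)\tilde Q_a(y).
\]
Let $\Psi$ be a smooth function that vanishes on the unit sphere.
Integration by parts in $\theta_a$ gives
\[
\nu_v(\partial_l\Psi)=-h\,\E\sum_{a\in S_j}\Psi(\theta_a)\,
\partial_{la}\tilde Q_a(y).
\]
Inside the expectation, $\partial/\partial v_i$ acts as
$\sum_{j'}r_{j'}\sum_{b\in S_{j'}}\partial_{ib}$. So (\ref{eq:john}) and
(\ref{eq:sym}) yield
\begin{equation}\label{eq:transport}
\frac{\partial}{\partial v_i}\nu_v(\partial_l\Psi)
=\frac{\partial}{\partial v_l}\nu_v(\partial_i\Psi),
\qquad\text{and}\qquad
\nu_v(\partial_l\Psi)\le0\ \text{ if }\Psi\ge0\text{ on }\Theta.
\end{equation}

\emph{Step 3: It is close to the sphere.} We claim that for $0<\beta<1$,
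\begin{equation}\label{eq:sphere}
\nu_v\{\|\theta\|\le1-\beta\}\le\max\{h^2,\;h\|v\|/\beta\}.
\end{equation}
Put $z:=r_jv$. Let $\rho_N(w)$ be the expectation of $\tilde Q_a$, where $a$
is the $N$th alternative of class $j$, when the column of $a$ is $w$, the
earlier alternatives $b$ of the class have columns $z+h\theta_b$, the later
ones have columns $h\theta_b$, and the other classes are as in Step 2. Given
$N_j=N$, the $N$ terms in the definition of $\nu_v$ have equal expectations
by (R2). The factor $N$ cancels against the harmonic weight, so that, with
$\theta$ uniform in $\Theta$,
\[
\nu_v(\psi)=\frac1H\sum_{N=1}^M\E\big[\psi(\theta)\rho_N(z+h\theta)\big].
\]
Now move the $M$ columns of class $j$ from $h\theta_b$ to $z+h\theta_b$, one
after the other. By (\ref{eq:path}),
\[
\int_0^1\sum_{N=1}^M\E\,\rho_N(uz+h\theta)\,du\le1 .
\]
If $(1-u)\|v\|\le h\beta$, the ball $uz+h\Theta$ contains
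$z+(1-\beta)h\Theta$. As $\rho_N\ge0$, the integrand is then at least
$H\,\nu_v\{\|\theta\|\le1-\beta\}$. These $u$ form an interval of length
$\min\{1,h\beta/\|v\|\}$, and (\ref{eq:sphere}) follows from $1/H=h^2$.

\emph{Step 4: Two legs of a path.} For a class $j$, move $r$ from
$(0,\dots,0)$ to $(1,\dots,1)$ in two legs. First raise $r_j$ from $0$ to
$1$, and then raise all the other coordinates together from $0$ to $1$. Let
$\lambda^j_v$ be the average of $\nu_v^{j,r}$ over the first leg, and let
$\bar\lambda^j_v$ be the average of $\sum_{j'\ne j}\nu_v^{j',r}$ over the
second. Both satisfy (\ref{eq:transport}), and they satisfy
(\ref{eq:sphere}) up to a factor $|J|$. The sum of their masses is the
expectation of the integral in (\ref{eq:path}), with direction $v$, from
$u=0$ to the indicator of $\bigcup_{j'}S_{j'}$. Hence
\begin{equation}\label{eq:T}
T(v):=\lambda^j_v(\Theta)+\bar\lambda^j_v(\Theta)\ \text{ does not depend
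on }j,\text{ and }T(v)\le1 .
\end{equation}
By (R3), $T(v)\le|F|M^{-2}=|J|/M$ when $v\le\frac34\one$.

\emph{Step 5: The limit.} The $2|J|$ measures $\lambda^j_v(d\theta)\,dv$ and
$\bar\lambda^j_v(d\theta)\,dv$ on $U\times\Theta$ have $v$-marginals bounded
by Lebesgue measure. Pass to a subsequence along which they all converge
against continuous functions of compact support, and let $\Lambda$ be one of
the limits. By (\ref{eq:sphere}), $\Lambda$ is carried by $\|\theta\|=1$.

Apply (\ref{eq:transport}) to
$\Psi(\theta)=\chi(\theta)(1-\|\theta\|^2)/2$ with $\chi$ smooth; on the
sphere, $\partial_l\Psi=-\chi\theta_l$. Integrate against a smooth function
$\varphi(v)$ with compact support in $U$, and pass to the limit. The
inequality gives $\int\varphi\chi\theta_l\,d\Lambda\ge0$ whenever
$\varphi,\chi\ge0$, and so $\Lambda$ is carried by $\theta\ge0$. The
equality gives
\begin{equation}\label{eq:limit}
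\int\chi(\theta)\big(\theta_l\,\partial_i\varphi(v)
-\theta_i\,\partial_l\varphi(v)\big)\,d\Lambda=0,
\end{equation}
and by approximation this holds for every continuous $\chi$. Identify the
nonnegative part of the sphere with $\Delta$ by $t=\theta/\sum_i\theta_i$.
Then (\ref{eq:limit}) holds with $t$ in place of $\theta$, since the
normalizing factor can be absorbed in $\chi$.

Let $\tau$ be the sum of the $t$-marginals of the $2|J|$ finite measures
$e^{-\|v\|}\Lambda$, and disintegrate $\Lambda=\Lambda_t(dv)\,\tau(dt)$. Use
(\ref{eq:limit}) for a countable dense family of functions $\varphi$. We
find that, for $\tau$-almost every $t$, the distributional derivatives of
$\Lambda_t$ in the directions $t_le_i-t_ie_l$ vanish. These directions span
the orthogonal complement of $t$. The smooth function
$v\mapsto\int\eta(v'-v)\,\Lambda_t(dv')$ is therefore constant on each
convex set $\{v\in V:t\cdot v=z\}$, and this set contains $z\one$. Denote
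its value there by $f_j(t,z)$ or $\bar f_j(t,z)$, according as $\Lambda$
comes from $\lambda^j$ or from $\bar\lambda^j$ (for the exceptional $t$, put
$0$). Then for every $v\in V$,
\begin{equation}\label{eq:ridge}
\lim\int\eta(\xi)\,\lambda^j_{v+\xi}(\Theta)\,d\xi
=\int f_j(t,t\cdot v)\,d\tau(t),
\end{equation}
and likewise for $\bar\lambda^j$ and $\bar f_j$. By Step 4, the function
\[
A(v):=\int(f_j+\bar f_j)(t,t\cdot v)\,d\tau(t)
\]
does not depend on $j$, is at most $1$, and vanishes for $v\le\frac12\one$.

\emph{Step 6: Removing the perturbation.} The mass $\lambda^j_v(\Theta)$ is
the average of $Q_S(r\,v^S+d)$ over $S=S_j$, over $r\in[0,1]$, and over a
random matrix $d$ with entries in $[-2h,2h]$. Setting $d=0$ gives $B_j(v)$.

Fix $S$, $r>0$, and $d$, and replace the rows of $d$ by zero one at a time.
When row $i$ is replaced, the other rows are held fixed. Let $b$ be the
corresponding convex function in (R1); it is nonexpansive in the maximum
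norm. For almost every $v_i$, the probability $Q_S$ is the derivative of
$b(rv_iI_S+d_i)/r$ with respect to $v_i$. Integrating by parts against
$\eta$, we see that the replacement changes the $\eta$-average of $Q_S$ by
at most $2h\|\partial_i\eta\|_1/r$. Thus
\[
\Big|\int\eta(\xi)\big(\lambda^j_{v+\xi}(\Theta)-B_j(v+\xi)\big)\,d\xi\Big|
\le\int_0^1\min\Big\{1,\frac{2h}{r}\sum_i\|\partial_i\eta\|_1\Big\}\,dr
\longrightarrow0 .
\]
With (\ref{eq:ridge}), this shows that $A_j$ exists and satisfies (ii).
Claim (i) follows because $B_j$ is nondecreasing and $0\le A_j\le A$.

\emph{Step 7: One measure for all classes.} Let $\sigma_j$ be the measure on
$\Delta$ with density $\int_0^\infty(f_j+\bar f_j)(t,z)z^{-3/2}\,dz$ with
respect to $\tau$. For $v$ with positive coordinates, the substitution
$z=r\,t\cdot v$ gives
\[
\int\sqrt{t\cdot v}\;d\sigma_j(t)=\int_0^\infty A(rv)\,r^{-3/2}\,dr .
\]
Taking $v=\one$ yields $\sigma_j(\Delta)\le\int_{1/2}^\infty r^{-3/2}dr<3$.
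The right-hand side does not depend on $j$. The partial derivatives of the
left-hand side at $v=\one$ are nonzero constants times the moments of
$\sigma_j$, and moments determine a finite measure on a compact set. So all
the $\sigma_j$ equal one measure $\sigma$, and (iii) follows from
$\bar f_j\ge0$.
\end{proof}

\bigskip

The rise of $A_j$ near the price of agent $i$ is measured by
\[
\alpha_{ij}:=A_j\Big(\frac{\pi_{ij}}\delta\,e_i+\frac18\one\Big)
-A_j\Big(\pi_{ij}\,e_i-\frac18\one\Big)\ \ge0 .
\]

\begin{proposition}\label{p:sum}
The functions $A_j$ of Proposition~\ref{p:ridge} satisfy
\[
\frac1{|J|}\sum_{j\in J}\sum_{i=1}^n\alpha_{ij}\le1+176\,n\delta .
\]
\end{proposition}

\begin{proof}
Fix $i$ and $j$, and write $\pi,Y,Z$ for $\pi_{ij},Y_i,Z_i$, and $f_t(z)$
for $f_j(t,z)$. For $v\in[-\frac14,Y-\frac18]^n$ and
$c\in\{\pi/2,\,\pi/\delta\}$ put
\[
G(v,c):=\E\,A_j(v+u\one+we_i)=\int\E\,f_t(t\cdot v+u+t_iw)\,d\tau(t),
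\]
where $u$ and $w$ are independent and uniform on $[0,\frac18]$ and $[c,2c]$,
respectively. We show that $G$ is nearly a function of $v$ plus a function
of $c$. Split $\Delta$ into three parts according to the weight $t_i$. In
the first two we use the bound $\int f_t(t\cdot v')\,d\tau\le1$, valid for
all $v'\in V$.

\emph{Low weights: $t_i\le\delta^2/\pi$.} For fixed $w$, the expectation of
$f_t(t\cdot v+u+t_iw)-f_t(t\cdot v+u)$ over $u$ equals
\[
8t_i\int_0^w\Big[f_t\big(t\cdot(v+\tfrac18\one+w'e_i)\big)
-f_t\big(t\cdot(v+w'e_i)\big)\Big]\,dw' .
\]
This is a difference of two nonnegative terms. Over the low weights, each
integrates to at most $8(\delta^2/\pi)(2\pi/\delta)=16\delta$. So the
contribution of the low weights to $G(v,c)$ is within $16\delta$ of
\[
G_{\rm low}(v):=\int_{\rm low}\E\,f_t(t\cdot v+u)\,d\tau(t).
\]

\emph{High weights: $t_i\ge Y/(\delta\pi)$.} Fix $u$ and put $v':=v+u\one$.
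The expectation of $f_t(t\cdot v'+t_iw)-f_t(t_iw)$ over $w$ equals
\[
\frac{t\cdot v'}{t_ic}\int_0^1\Big[f_t\big(t\cdot(rv'+2ce_i)\big)
-f_t\big(t\cdot(rv'+ce_i)\big)\Big]\,dr .
\]
The factor in front has absolute value at most $2\delta$. So the
contribution of the high weights is within $4\delta$ of
\[
G_{\rm high}(c):=\int_{\rm high}\E\,f_t(t_iw)\,d\tau(t).
\]

\emph{Middle weights:} these form the set
$C_{ij}:=\{t:\delta^2/\pi<t_i<Y/(\delta\pi)\}$. Here
$t\cdot v+u+t_iw\le Y+2Y/\delta^2\le Z$. Nonpositive arguments $z$
contribute nothing, because $\int f_t(z)\,d\tau=A_j(z\one)=0$. As $u$ has
density $8$, the contribution is at most
\[
8\int_{C_{ij}}\int_0^Zf_t(z)\,dz\,d\tau(t)\le8Z^{3/2}\sigma(C_{ij})
\]
by Proposition~\ref{p:ridge}~(iii).

Altogether,
\begin{equation}\label{eq:add}
|G(v,c)-G_{\rm low}(v)-G_{\rm high}(c)|\le
\gamma_{ij}:=20\delta+8Z_i^{3/2}\sigma(C_{ij}).
\end{equation}
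We use this twice. First, $G_{\rm low}$ vanishes at $\frac18\one$ and at
$-\frac14\one$ by Proposition~\ref{p:ridge}~(i). Since $A_j$ is
nondecreasing,
\[
\alpha_{ij}\le G(\tfrac18\one,\pi/\delta)-G(-\tfrac14\one,\pi/2)
\le G_{\rm high}(\pi/\delta)-G_{\rm high}(\pi/2)+2\gamma_{ij}.
\]
Second, consider the increasing path $v^0:=0$ and
$v^i:=v^{i-1}+\frac18\one+(2\pi_{ij}/\delta)e_i$. The definition of $Y_i$
ensures that $v^{i-1}\in[0,Y_i-\frac18]^n$. Again by monotonicity,
\begin{align*}
A_j(v^i)-A_j(v^{i-1})&\ge G(v^{i-1},\pi/\delta)-G(v^{i-1},\pi/2)\\
&\ge G_{\rm high}(\pi/\delta)-G_{\rm high}(\pi/2)-2\gamma_{ij}
\ \ge\ \alpha_{ij}-4\gamma_{ij}.
\end{align*}
Summing over $i$ gives $\sum_i\alpha_{ij}\le1+4\sum_i\gamma_{ij}$.

Finally, average over $j$. The price $\pi_{ij}$ is then uniform on $P_i$.
Consecutive prices in $P_i$ have ratio $Y_i/\delta^3$, and so distinct
prices give disjoint sets $C_{ij}$. The average of $\sigma(C_{ij})$ is thus
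at most $3/|P_i|\le3\delta Z_i^{-3/2}$, and the average of $\gamma_{ij}$ is
at most $44\delta$.
\end{proof}

\bigskip

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Given a mechanism $(q,s)$ on $D_0$, let $i$ be an agent with the highest
expected payment. Offer her the finite menu of the pairs
$(\E\,q(x_i,X_{-i}),\,\E\,s_i(x_i,X_{-i}))$, for $x_i$ in the support of
$X_i$, together with $(0,0)$. By IC and IR, each such $x_i$ may choose its
own entry; let every other valuation choose a best entry. The remaining
agents have no influence and pay nothing, so their payoffs are nonnegative.
This is a mechanism on $D$, and by independence its revenue is
$\E\,s_i(X)$, which is at least $1/n$ of the original revenue.

(ii) For each $M$, take the example of Section~\ref{s:example} and a
mechanism $\mu=(q,s)$ on $\conv D_0$ whose revenue is within $1$ of the
supremum. The domain and the distribution are invariant under permutations
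of the alternatives within classes. Averaging over these permutations, we
may assume that $q$ commutes with them and that $s$ is invariant.

Let $W=(W_1,\dots,W_n)$ be a profile of independent mild valuations. For
$a\in F$, let $Q_a(y)$ be the expectation of $q_a$ when the values are
$1+y_{ib}$ for $b\in F$ and $W_{ib}$ for $b\notin F$. Then $Q$ satisfies
(R1) by IC, and (R2) by symmetry. For (R3), note that $q_a$ is nondecreasing
in each agent's value for $a$, so we may assume that every agent values $a$
at $2$. By symmetry, $a$ then has the same probability as any other
alternative of its class that every agent values at $2$. The number $K$ of
such alternatives outside $F$ is binomial, with $M^{2n+2}$ trials and
success probability $M^{-2n}$. Hence
$Q_a\le\E[1/(1+K)]\le1/\E[K]=M^{-2}$. So $Q$ is a rule, and we take $M$
large in the subsequence given by Proposition~\ref{p:ridge}.

We next bound the payment of agent $i$ when she is keen on class $j$ and the
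others are mild. By symmetry we may take her set to be $S=S_j$. Write
$\pi:=\pi_{ij}$, $b:=b_i(\cdot,W_{-i})$, and let $g$ and $p$ be the
probability of $S$ and her payment at $(\pi I_S,W_{-i})$. Then
\[
b(\pi I_S)=\pi g-p,\qquad b\big(\tfrac\pi\delta I_S\big)\ge\tfrac\pi\delta
g-p,\qquad p\le\pi,
\]
by the definition of $b$, by IC, and by IR. Therefore
\begin{align*}
p&\le\delta\pi+\delta\,b\big(\tfrac\pi\delta I_S\big)-b(\pi I_S)\\
&\le\delta\pi+2+\delta\,b\big(W_i+\tfrac\pi\delta I_S\big)-b(W_i+\pi I_S),
\end{align*}
since $b$ is nondecreasing and nonexpansive and $W_i\in[0,2]^k$.

Let $\Omega$ be the event that all the values of $W$ on $F$ equal $1$. Its
complement has probability at most $n|J|/M$. Integrating the subgradient of
$b$ along a segment gives
\[
\E[\,b(W_i+c\,I_S)\mid\Omega\,]=\E[\,b(W_i)\mid\Omega\,]+c\,B_j(ce_i)
\]
for $0\le c\le\pi/\delta$. As $b(W_i)\ge0$ and $2\le\delta\pi$, it follows
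that
\[
\E[\,p\mid\Omega\,]\le\pi\Big(B_j\big(\tfrac\pi\delta e_i\big)-B_j(\pi e_i)
+2\delta\Big)\le\pi(\alpha_{ij}+3\delta)
\]
for large $M$. The last inequality holds because $B_j(v)$ lies between the
$\eta$-averages of $B_j$ around $v-\frac18\one$ and around
$v+\frac18\one$.

The cases that we have left out, in which another agent is not mild or
$\Omega$ fails, have probability at most $2(n-1)\delta+n|J|/M\le2n\delta$,
and the payment in them is at most $\pi$. Given that $i$ is keen on $j$, her
expected payment is therefore at most
$\pi_{ij}(\alpha_{ij}+(2n+3)\delta)$. By IR, mild and corner valuations
contribute at most $3$ to her expected payment. Proposition~\ref{p:sum} now
gives
\[
R(\mu;X)\le3n+\frac1{\delta|J|}\sum_{i,j}\big(\alpha_{ij}+(2n+3)\delta\big)
\le\frac1\delta+182n+2n^2 .
\]
A mechanism on a larger domain restricts to one on $\conv D_0$. Thus
$\Rev_D(X)\le1/\delta+182n+2n^2+1$ for every $D\supseteq\conv D_0$. Compare
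this with (\ref{eq:R0}), and take $\delta$ small.
\end{proof}

\bigskip

\noindent\textbf{Remarks.} \emph{(a)} The form of IR does not matter.
Suppose that $(q,s)$ satisfies IC on $D$, and only that
$\E\,b_i(0,X_{-i})\ge0$ for each $i$. Add $b_i(0,x_{-i})$ to $s_i(x)$. This
preserves IC and does not lower the revenue. The zero valuation now always
has payoff $0$, and so IC implies $0\le s_i(x)\le q(x)\cdot x_i$ on all of
$D$. In particular, IR for the added valuations costs nothing.

\emph{(b)} The alternatives are public, and no agent can be excluded from
the chosen one. Theorem~\ref{th:main}~(ii) makes no claim about auctions of
private goods with free disposal, where extending to the convex hull is free
(Lundy and Fu 2020).

\emph{(c)} The agents in the example are not identically distributed, and
the limiting argument gives no explicit bound on $k$. We do not know the
worst-case cost for identically distributed agents, or for a fixed number
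$k\ge2$ of alternatives.

\appendix

\section{Appendix: Measurability}

\begin{proposition}
Every function $Q$ with values in $\{g\in\R^F_+:\sum_ag_a\le1\}$ that
satisfies (R1) is Lebesgue measurable.
\end{proposition}

\begin{proof}
We use induction on the number of rows; with no rows there is nothing to
prove. Put $b(y):=\int_0^1y_1\cdot Q(ry_1,y_{-1})\,dr$. This is the convex
function of (R1) for agent $1$, normalized to vanish at $y_1=0$. The
integrand is monotone in $r$, and so $b$ is a pointwise limit of Riemann
sums. By the induction hypothesis, $b$ is then measurable in $y_{-1}$ for
each $y_1$. It is also continuous in $y_1$, and hence jointly measurable, as
are its one-sided partial derivatives in the entries of $y_1$. The set where
a left derivative differs from the corresponding right derivative is
measurable and has null sections, so it is null. At every interior point
outside this set, $Q$ equals the gradient of $b$ in $y_1$.
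\end{proof}

\medskip

This justifies the convolution in Step 1 and the averages over $d$ in
Step 6. As for $B_j$, the function $v\mapsto Q_S(v^S)$ is nondecreasing, and
hence Lebesgue measurable. So $(r,v)\mapsto Q_S(r\,v^S)$ is Lebesgue
measurable too, and it is monotone in $r$ when $v\ge0$. Thus $B_j(v)$ is
defined for almost every $v$ and for every $v\ge0$, which is all that the
proofs require.

\section*{References}
\begin{list}{}{\leftmargin1.8em\itemindent-1.8em\itemsep0pt}
\item Barber\`a, S., A. Bogomolnaia, and H. van der Stel (1998),
``Strategy-Proof Probabilistic Rules for Expected Utility Maximizers,''
\emph{Mathematical Social Sciences} 35, 89--103.
\item Briest, P., S. Chawla, R. Kleinberg, and S. M. Weinberg (2015),
``Pricing Lotteries,'' \emph{Journal of Economic Theory} 156, 144--174.
\item Dobzinski, S. (2011), ``An Impossibility Result for Truthful
Combinatorial Auctions with Submodular Valuations,'' \emph{STOC 2011};
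arXiv:1011.1830.
\item Dobzinski, S., H. Fu, and R. Kleinberg (2015), ``Approximately Optimal
Auctions for Correlated Bidders,'' \emph{Games and Economic Behavior} 92,
349--369.
\item Gershkov, A., J. K. Goeree, A. Kushnir, B. Moldovanu, and X. Shi
(2013), ``On the Equivalence of Bayesian and Dominant Strategy
Implementation,'' \emph{Econometrica} 81, 197--220.
\item Hart, S. and N. Nisan (2019), ``Selling Multiple Correlated Goods:
Revenue Maximization and Menu-Size Complexity,'' \emph{Journal of Economic
Theory} 183, 991--1029.
\item Hart, S. and N. Nisan (2026), ``Extending Mechanisms,''
arXiv:2610.27839.
\item Jehiel, P., B. Moldovanu, and E. Stacchetti (1999), ``Multidimensional
Mechanism Design for Auctions with Externalities,'' \emph{Journal of
Economic Theory} 85, 258--293.
\item John, F. (1938), ``The Ultrahyperbolic Differential Equation with Four
Independent Variables,'' \emph{Duke Mathematical Journal} 4, 300--322.
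\item Lundy, T. and H. Fu (2020), ``Limitations of Incentive Compatibility
on Discrete Type Spaces,'' \emph{AAAI 2020}; arXiv:2002.01046.
\item Roberts, K. (1979), ``The Characterization of Implementable Choice
Rules,'' in J.-J. Laffont (ed.), \emph{Aggregation and Revelation of
Preferences}, North-Holland.
\item Rochet, J.-C. (1985), ``The Taxation Principle and Multi-Time
Hamilton--Jacobi Equations,'' \emph{Journal of Mathematical Economics} 14,
113--128.
\item Whitmeyer, M. (2026), ``Wherefore BIC = DIC?'' arXiv:2609.26223.
\item Yao, A. C.-C. (2017), ``Dominant-Strategy versus Bayesian Multi-Item
Auctions: Maximum Revenue Determination and Comparison,'' \emph{EC 2017}.
\item Yin, Z. (2026), ``Optimal Multi-Item Auctions and the Cost of Dominant
Strategies,'' arXiv:2612.20462.
\end{list}

\end{document}
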